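# A short error analysis of Chebyshev accelerated iterative refinement at convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Arioli–Scott residual bounds for Chebyshev accelerated iterative refinement. Like them, we assume that the computed iterates converge and that no overflow or underflow occurs. The iterates are then eventually constant, and one step yields both a componentwise and a normwise bound. If residuals are evaluated to the accuracy used in the original analysis, the constant 9 becomes 8. The normwise bound needs an iteration matrix of norm less than one. The componentwise bound has an explicit remainder, which is of second order for a working precision factorization. Two examples show that the bounds can fail without the condition on the residuals or without that remainder.

**Key words.** Chebyshev acceleration, iterative refinement, rounding errors, backward stability.

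**AMS subject classifications.** 65F05, 65F10, 65G50

**1. Introduction.** Iterative refinement recovers an accurate solution of $Ax=b$ from an inaccurate factorization of $A$, but it may need many solves to do so. Arioli and Scott [1] reduce their number by Chebyshev acceleration. Their main result [1, Section 3.2] is that this preserves backward stability. If the iterates $x_k$, computed with unit roundoff $\varepsilon$, converge, then for all large $k$ the residuals $r_k=b-Ax_k$ satisfy

$$\|r_k\|\le \frac{9\varepsilon}{1-\|H_k\|}\big(\|A\|\,\|x_k\|+\|b\|\big)+\mathcal O(\varepsilon^2), \tag{1.1}$$

where $H_k$ is the perturbed iteration matrix defined in (3.4) below. When its spectral radius is much smaller than one, they also obtain

$$|r_k|\le 9\varepsilon\big(|A|\,|x_k|+|b|\big)+\mathcal O(\varepsilon^2). \tag{1.2}$$

The only proof of these bounds known to us is the original one. It derives a perturbed three-term recurrence for the residuals, expands $H_k$, assumes that the rounding errors depend continuously on the data, invokes Brouwer's theorem, and passes to the limit. We keep its rounding model and its idea of examining the limit, but need none of these steps. A convergent sequence of floating-point vectors is eventually constant. A correction that leaves the iterate unchanged must be at roundoff level, and multiplying it by the factored matrix gives back the residual.

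Taken literally, (1.1) and (1.2) need three qualifications, all implicit in their derivation.

- The denominator in (1.1) requires $\|H_k\|<1$.
- The constant 9 rests on an error bound with constant 3 for evaluating the residual [1, (3.2)], which ordinary summation does not always meet.
- The remainder in (1.2) includes a term of order $\varepsilon\|H_k\|$.

Theorem 3.1 makes these points explicit and contains both bounds, so understood.

Other analyses of refinement and splitting methods follow the error from step to step, and so also give conditions for convergence; see [3, 4, 10, 12]. Relaxed refinement is treated in [13], and inexact Chebyshev iteration in [7]. A correction at roundoff level is a familiar stopping signal [5]. Here it is the basis of the proof. Our references to Arioli and Scott are to the report [1]; we have not compared it with the journal version [2].

Section 2 recalls the algorithm, and Section 3 contains the whole proof. The next two sections are not needed for it. Section 4 concerns the minimax theorem quoted as background in [1, Theorem 2.1], which is known to be false in general [6]. Section 5 gives the two examples, and Section 6 concludes.

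Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Absolute values and inequalities of arrays are entrywise. The matrix $A\in\mathbb R^{n\times n}$ is nonsingular, as are its triangular factors $\widehat L,\widehat U$. These are computed with unit roundoff $\varepsilon_f$ and satisfy

$$M=\widehat L\widehat U=A+F,\qquad |F|\le C(n)\,\varepsilon_f\,|\widehat L|\,|\widehat U|. \tag{1.3}$$

**2. Chebyshev acceleration.** Choose an ellipse centred at the origin, with real and imaginary semi-axes $\alpha,\beta\in(0,1)$, and put $c^2=\alpha^2-\beta^2$. The weights are

$$\varrho_1=1,\qquad \varrho_2=\big(1-\tfrac12c^2\big)^{-1},\qquad \varrho_{k+1}=\big(1-\tfrac14c^2\varrho_k\big)^{-1}\quad(k\ge2).$$

ALGORITHM 2.1. *Accelerated refinement [1], without the stopping test.*

*Solve $Mx_0=b$ and set $x_{-1}=x_0$. For $k=0,1,\dots$:*

1. *evaluate $r_k=b-Ax_k$;*
2. *solve $Mz_k=r_k$;*
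3. *set $x_{k+1}=\varrho_{k+1}(x_k+z_k)+(1-\varrho_{k+1})x_{k-1}$.*

Since $|c^2|<1$, induction gives $2/3\le\varrho_k\le2$. From now on $\varrho_k$ denotes the correctly rounded weight. For $\varepsilon\le10^{-3}$ it lies in $[5/8,5/2]$, that is,

$$|\varrho_k^{-1}-1|\le 3/5. \tag{2.1}$$

No other property of the weights will be used.

**3. Error analysis of the accelerated iteration.** The floating-point numbers form a finite set. We assume that there is no overflow or underflow, so that each operation multiplies its exact result by some $1+\xi$ with $|\xi|\le\varepsilon$. We take $\varepsilon\le10^{-3}$ and $2n\varepsilon<1$, and write $\gamma_m=m\varepsilon/(1-m\varepsilon)$.

Let $x_k$ and $z_k$ now be the computed vectors, and let $r_k=b-Ax_k$ exactly. Denote by $g_k$ the error in the computed residual:

$$\bar r_k=r_k+g_k. \tag{3.1}$$

Substitution with a triangular matrix $T$ solves exactly a system with matrix $T+\Delta T$, where $|\Delta T|\le\gamma_n|T|$ [9, Theorem 8.5]. Hence

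$$M_kz_k=\bar r_k,\qquad M_k=A+F+E_k,\qquad |E_k|\le(2\gamma_n+\gamma_n^2)|\widehat L|\,|\widehat U|, \tag{3.2}$$

and $M_k$ is nonsingular because $\gamma_n<1$.

Each of the two terms in step 3 undergoes three roundings: one inside its parentheses, one in the product, and one in the final sum. Thus

$$x_{k+1}=\varrho_{k+1}D_k(x_k+z_k)+(1-\varrho_{k+1})D_k'x_{k-1}, \tag{3.3}$$

where $D_k$ and $D_k'$ are diagonal, with diagonal entries within $3.01\varepsilon$ of 1. The iteration matrix of [1] is

$$H_k=I-AD_kM_k^{-1}. \tag{3.4}$$

**3.1. Analysis of the correction.** Suppose that $x_k\to x$. The iterates lie in a finite set, so $x_{k-1}=x_k=x_{k+1}=x$ for all large $k$. For such $k$, equation (3.3) reads

$$D_kz_k=(I-D_k)x+(\varrho_{k+1}^{-1}-1)(I-D_k')x.$$

By (2.1), the right-hand side is at most $1.6\cdot3.01\,\varepsilon|x|\le4.9\,\varepsilon|x|$ in absolute value. The diagonal entries of $D_k$ exceed $0.99$, and so

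$$|D_kz_k|\le5\varepsilon|x|,\qquad |z_k|\le5\varepsilon|x|. \tag{3.5}$$

**3.2. Error bounds.** By (3.2) and (3.4),

$$\bar r_k=(A+F+E_k)z_k\qquad\text{and}\qquad \bar r_k=H_k\bar r_k+AD_kz_k. \tag{3.6}$$

Take absolute values in the first identity and norms in the second. Then (3.5) gives

$$|\bar r_k|\le5\varepsilon\big(|A|+|F+E_k|\big)|x|,\qquad (1-\|H_k\|)\,\|\bar r_k\|\le5\varepsilon\|A\|\,\|x\|. \tag{3.7}$$

Since $r_k=\bar r_k-g_k$, we have proved the following theorem.

THEOREM 3.1. *In the arithmetic described above, suppose that the iterates of Algorithm 2.1 converge to $x$. Then, for all large $k$, we have $x_k=x$ and*

$$|r_k|\le|g_k|+5\varepsilon|A|\,|x|+5\varepsilon|F+E_k|\,|x|,$$

$$\|r_k\|\le\|g_k\|+\frac{5\varepsilon\|A\|\,\|x\|}{1-\|H_k\|}\qquad\text{if }\|H_k\|<1.$$

*In particular, for these $k$:*

*(i) if $|g_k|\le3\varepsilon(|A|\,|x|+|b|)$, then*

$$|r_k|\le8\varepsilon\big(|A|\,|x|+|b|\big)+5\varepsilon|F+E_k|\,|x|; \tag{3.8}$$

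*(ii) if $\|g_k\|\le3\varepsilon(\|A\|\,\|x\|+\|b\|)$ and $\|H_k\|<1$, then*

$$\|r_k\|\le\frac{8\varepsilon}{1-\|H_k\|}\big(\|A\|\,\|x\|+\|b\|\big). \tag{3.9}$$

Inequality (3.9) is (1.1) with a smaller constant and no remainder.

REMARK 1. *Recovering (1.2).* If $\varepsilon_f=\varepsilon$, the last term of (3.8) is $\mathcal O(\varepsilon^2)$ by (1.3) and (3.2). Then (1.2) follows with no condition on $H_k$.

For any $\varepsilon_f$, equation (3.4) gives $(I-H_k)(F+E_k)=H_kA+A(D_k-I)$. Hence, when $\|H_k\|<1$,

$$\|F+E_k\|\le\frac{\|H_k\|+3.01\varepsilon}{1-\|H_k\|}\,\|A\|.$$

For small $H_k$, the last term of (3.8) is therefore $\mathcal O(\varepsilon\|H_k\|+\varepsilon^2)$. This is the order of what is discarded in [1] when $(I-H_\infty)^{-1}$ is replaced by $I$. Once $|F+E_k|\,|x|\le\frac15(|A|\,|x|+|b|)$, inequality (3.8) gives (1.2) with no remainder at all.

REMARK 2. *The error in the residual.* The hypothesis in (i) is the estimate used in [1, (3.2)]. The one in (ii) is its normwise form, which [1] uses without distinguishing $A$ from $|A|$. Both hold for small $\varepsilon$ if the residual is accumulated with unit roundoff $\varepsilon^2$ and rounded once, since then $|g_k|\le\varepsilon|r_k|+\mathcal O(\varepsilon^2)(|A|\,|x|+|b|)$.

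In working precision, with at most $m$ nonzeros in each row of $A$, the standard estimate is $|g_k|\le\gamma_{m+1}(|A|\,|x|+|b|)$ [9, Chapter 12]. The theorem then gives (3.8) and (3.9) with $\gamma_{m+1}+5\varepsilon$ in place of $8\varepsilon$ and $\|\,|A|\,\|$ in place of $\|A\|$.

A normwise condition on $g_k$ cannot be avoided. By (3.1) and (3.7), inequality (1.1) itself implies the same bound for $\|g_k\|$, with 14 in place of 9.

REMARK 3. *Forward error.* Let $\hat x=A^{-1}b$ and $\mu=\max(\|x\|,\|\hat x\|)$. By (3.6),

$$\hat x-x=D_kz_k+A^{-1}(H_k\bar r_k-g_k).$$

In case (ii) we have $\|g_k\|\le6\varepsilon\|A\|\mu$, so (3.5) and (3.7) give

$$\|\hat x-x\|\le\Big(5+\frac{6\|A\|\,\|A^{-1}\|}{1-\|H_k\|}\Big)\varepsilon\mu .$$

If $\varepsilon=\varepsilon_f^2$ and $\|A\|\,\|A^{-1}\|<1/\varepsilon_f$, this is at most $6\varepsilon_f\|\hat x\|/(1-\|H_k\|)+\mathcal O(\varepsilon)$. This recovers the mixed precision estimate of [1, Remark 7].

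REMARK 4. *The second variant.* Algorithm 2.2 of [1], which is not analysed there, sets $x_{k+1}=fl(x_k+\Delta_{k+1})$. Its computed increments satisfy

$$\Delta_{k+1}=\varrho_{k+1}D_kz_k-(1-\varrho_{k+1})D_k'\Delta_k,$$

with diagonal factors bounded as before. If $x_{k-1}=x_k=x_{k+1}=x$, then $|\Delta_k|$ and $|\Delta_{k+1}|$ are at most $\varepsilon|x|/(1-\varepsilon)$. By (2.1), $|D_kz_k|\le3\varepsilon|x|$. Thus (3.5), and with it Theorem 3.1, holds for this variant too.

**3.3. Achievable accuracy.** Taking norms in the first identity of (3.6) gives, whatever the size of $H_k$,

$$\|r_k\|\le\|g_k\|+5\varepsilon\|M_k\|\,\|x\|.$$

So if the iterates converge and $\|M_k\|$ is comparable to $\|A\|$, the limiting backward error does not deteriorate as $\|H_k\|$ approaches 1. This sharpens the estimate $\varepsilon/(1-\|H_\infty\|)$ of [1, Section 3.3]. It says nothing about iterates that keep moving.

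**4. Optimality on the ellipse.** Let $\alpha\ne\beta$, and let $T_j$ be the Chebyshev polynomial of degree $j$. Theorem 2.1 of [1], quoted from [8], concerns $\wp_j(\zeta)=T_j(\zeta/c)/T_j(1/c)$. It asserts that, for $\beta<\alpha$, this polynomial has the least maximum modulus on the ellipse among real polynomials $p$ of degree at most $j$ with $p(1)=1$. Fischer and Freund [6] disproved this assertion. For completeness, we verify one case of their finding and prove the classical substitute.

Put $q=(\alpha-\beta)/(\alpha+\beta)$ and $\zeta(w)=\frac12\big((\alpha+\beta)w+(\alpha-\beta)w^{-1}\big)$. The ellipse is traced by $w=e^{i\theta}$. From $T_m\big(\frac12(y+y^{-1})\big)=\frac12(y^m+y^{-m})$ we get

$$P_m(\zeta):=\frac{T_m(\zeta/c)}{T_m(\alpha/c)}=\frac{w^m+q^mw^{-m}}{1+q^m}. \tag{4.1}$$

Take $\alpha=2c$, so that $q>0$. On the ellipse, $\operatorname{Re}P_m=\cos m\theta$ and $|P_6|\le1$. Equality holds only at the twelve points $\theta=l\pi/6$, where $P_6=(-1)^l$. The polynomial

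$$s=P_0+P_1-P_2-2P_3-P_4+P_5+P_6$$

has $\operatorname{Re}s=2\cos3\theta\,(\cos3\theta+\cos2\theta-\cos\theta-1)$. This equals 6 at $\theta=\pm\pi/3$ and vanishes at the other ten points.

Now $s(1)=S(2/\alpha)$ for a polynomial $S$ independent of $\alpha$, with $S(2)=0$ and

$$S'(2)=\tfrac12-\tfrac87-\tfrac{45}{13}-\tfrac{224}{97}+\tfrac{1045}{362}+\tfrac{4680}{1351}<-0.06.$$

Hence $s(1)<0$ when $\alpha$ is slightly less than 1. As $P_6(1)>0$, the polynomial $f=s-s(1)P_6/P_6(1)$ then has $f(1)=0$ and $\operatorname{Re}(\overline{P_6}f)>0$ at all twelve points. For small $\tau>0$,

$$|P_6-\tau f|^2=|P_6|^2-2\tau\operatorname{Re}(\overline{P_6}f)+\tau^2|f|^2<1$$

on the whole ellipse: near the twelve points the linear term dominates the quadratic one, and elsewhere $|P_6|$ is bounded away from 1. So $(P_6-\tau f)/P_6(1)$ is admissible and has a smaller maximum than $\wp_6$.

The substitute comes from Bernstein's argument and holds for all $\alpha\neq\beta$ in $(0,1)$. Choose $R>1$ with $\zeta(R)=1$. For admissible $p$, the function $w^{-j}p(\zeta(w))$ is a polynomial in $1/w$, so the maximum principle gives $\max|p|\ge R^{-j}$ on the ellipse. By (4.1), for $j\ge1$,

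$$\max|\wp_j|\le\frac{1+|q|^j}{1-|q|^j}\,R^{-j}\le\frac{1+|q|^j}{1-|q|^j}\,\max|p|.$$

The factor tends to 1, which gives the asymptotic optimality of $\wp_j$ (see [11]).

**5. Two sparse linear systems.** Both examples use IEEE double precision with rounding to nearest, so $\varepsilon=2^{-53}$. We take $c$ so small that every stored weight is 1. Then $x_{k+1}=fl(x_k+z_k)$.

*The condition on $g_k$ is needed.* Let $n=10^4$, and let $b$ be the vector of ones. Let $A$ be the identity, except that $a_{1j}=\varepsilon/4$ for $j\ge2$. Then $\widehat L=I$ and $\widehat U=A$. Accumulate the sums one term at a time, starting from the term 1. Since $fl(1\pm\varepsilon/4)=1$, we get $x_k=b$, $\bar r_k=0$ and $z_k=0$ for all $k$, with $E_k=0$, $D_k=I$ and $H_k=0$.

The first component of $r_k$ nevertheless has modulus $(n-1)\varepsilon/4>2499\varepsilon$. The leading term of (1.1) is below $1801\varepsilon$, and that of (1.2) is below $19\varepsilon$. The same holds in every higher binary precision, so $\mathcal O(\varepsilon^2)$ does not cover the gap.

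*The remainder in (3.8) is needed.* Factorize in single precision, so $\varepsilon_f=2^{-24}$, and use correctly rounded residuals. Put $u=\varepsilon/2$ and $v=\varepsilon_f/2$. The double and single precision roundings of $1/3$ are $t=(1-u)/3$ and $\ell=(1+v)/3$. The system and its computed factors are

$$A=\begin{pmatrix}1&1&0\\0&3&0\\1&0&1\end{pmatrix},\quad b=\begin{pmatrix}t\\1\\0\end{pmatrix},\quad \widehat L=\begin{pmatrix}1&0&0\\0&1&0\\1&-\ell&1\end{pmatrix},\quad \widehat U=\begin{pmatrix}1&1&0\\0&3&0\\0&0&1\end{pmatrix}.$$

The matrix $FM^{-1}$ is nilpotent with norm $v/3\approx10^{-8}$, and $H_k$ differs from it by $\mathcal O(\varepsilon)$. Using $t-\ell+u\ell=-vt$, we obtain Table 5.1. The only inexact operations are the divisions by 3 and $fl(t+ut)=t$. In particular, $g_k=0$.

TABLE 5.1. *Computed vectors for the second system.*

| $k$ | $x_k^T$ | $r_k^T$ | $z_k^T$ |
|---|---|---|---|
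| $0$ | $(0,\ t,\ \ell-t)$ | $(0,\ u,\ t-\ell)$ | $(-ut,\ ut,\ -vt)$ |
| $\ge1$ | $(-ut,\ t,\ u\ell)$ | $(ut,\ u,\ u(t-\ell))$ | $(0,\ ut,\ 0)$ |

The third component of the limiting residual has modulus $u(u+v)/3>\varepsilon\varepsilon_f/12$. The third component of $9\varepsilon(|A|\,|x|+|b|)$ is $9\varepsilon u(t+\ell)<4\varepsilon^2$. The calculation is the same whenever the working significand has an odd number of bits and the shorter one an even number. Taking $\varepsilon_f$ of order $\sqrt\varepsilon$ gives an excess of order $\varepsilon^{3/2}$. In mixed precision, therefore, the remainder in (1.2) need not be $\mathcal O(\varepsilon^2)$.

**6. Conclusions.** When the computed iterates converge, the residual bounds of Arioli and Scott follow from the estimate (3.5) for one correction and the identities (3.6). The argument covers both variants of the algorithm and any weights in $[5/8,5/2]$, and it displays the dependence on the errors in the residual and in the factorization. As in [1], convergence is a hypothesis, and we do not prove it.
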